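# Chords and Tangents: A Simpler Proof of the Biased-Expectation Bound for Non-Convex Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

This work gives an elementary proof of the main theorem of Scaman and Malherbe (2020), which bounds every biased expectation of the averaged squared gradient norm of stochastic gradient descent (SGD). The original argument develops a calculus of biased expectations and separates two dependent error terms by the Cauchy–Schwarz inequality or by a change of measure. We show that one fact about real numbers can replace these tools: the exponential lies below its chords and above its tangents. The proof covers all parameters, keeps the original constants, and needs a weaker assumption on the noise. It also leads to a shorter derivation of their heavy-tailed convergence rate, and extends that rate to non-Lipschitz objectives with asymmetric noise.

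## 1 Introduction

Guarantees for non-convex SGD usually depend on the tails of the gradient noise. A bounded variance gives bounds in expectation, light tails give exponential concentration, and heavy tails can make the expected squared gradient norm infinite. Scaman and Malherbe [1] cover these regimes with a single inequality [1, Theorem 8], indexed by a real parameter $s$. Positive values of $s$ serve for light tails and negative values for heavy tails.

Our contribution is twofold. First, we prove this inequality from the descent lemma, the convexity of the exponential and ordinary conditioning, using nothing about biased expectations beyond their definition. Second, we shorten the passage from this inequality to the heavy-tailed rate [1, Theorem 17], replacing a tail estimate and a tail integration by one scalar inequality.

Section 2 recalls biased expectations. Section 3 states the main result and compares the two proofs, and Section 4 applies it to two types of noise. Complete proofs are in the Supplementary Material at the end, and they invoke no result of [1].

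**Related work.** The closest work is [1], whose proof is the only one we know for the full theorem. That proof and ours both follow the descent-and-telescoping scheme of Ghadimi and Lan [2]. Bounding an exponential by a chord and then conditioning step by step goes back to Hoeffding [3] and Azuma [4]. Chords and tangents also underlie the textbook proofs of the inequalities of Hölder and Jensen. Our observation is that the assumptions of [1], once centered, match these two scalar bounds exactly.

For sub-Gaussian noise, Liu et al. [5] bound a moment generating function directly and absorb the cross term into the squared gradient norm. We borrow this absorption, which appears for biased gradients in [6]. Our form of the descent inequality is equivalent to [7, Lemma 2]. For noise with a bounded $b$-th moment, Liu [8] and Fatkhullin, Hübler and Lan [9] obtain the rate $T^{-(b-1)/b}$ without a Lipschitz assumption, so we do not claim that rate as new.

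**Notations.** The Euclidean norm is $\|\cdot\|$. Relations between random variables hold almost surely, sums over $t<T$ start at $t=0$, and $0\cdot\infty=0$.

## 2 Biased expectations: a reading in terms of ordinary expectations

**Definition 1** (Biased expectation [1]). *For a real random variable $U$, let $\mu_0(U)=\mathbb E[U]$ and $\mu_s(U)=\frac1s\ln\mathbb E[e^{sU}]$ for $s\neq0$. The quantity $\mu_s(U\mid\mathcal F)$ is defined in the same way with $\mathbb E[\,\cdot\mid\mathcal F]$.*

For a real number $B$, the definition says that

$$
\mu_s(U)\le B\iff
\begin{cases}
\mathbb E\big[e^{s(U-B)}\big]\le 1 & \text{if } s>0,\\[2pt]
\mathbb E\big[e^{s(U-B)}\big]\ge 1 & \text{if } s<0.
\end{cases}
\tag{1}
$$

The same holds conditionally on $\mathcal F$ when $B$ is $\mathcal F$-measurable. We work with the right-hand form throughout, because bounds on ordinary expectations can be added however the variables depend on each other.

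## 3 Analysis of stochastic gradient descent

**Setup.** Let $f:\mathbb R^d\to\mathbb R$ be bounded from below, with a $\beta$-Lipschitz gradient. The descent lemma [10, Lemma 1.2.3] states that, for all $x,x'$,

$$
f(x')\le f(x)+\langle\nabla f(x),x'-x\rangle+\tfrac\beta2\|x'-x\|^2 .\tag{2}
$$

Starting from a deterministic $x_0$, SGD performs the updates

$$
x_{t+1}=x_t-\eta\,(g_t+X_t),\qquad g_t=\nabla f(x_t),
$$

where $X_t$ is the noise. Let $\mathcal F_t=\sigma(x_0,\dots,x_t)$ and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. For a horizon $T\ge1$, write

$$
\Delta=f(x_0)-\inf f,\qquad A=\frac1T\sum_{t<T}\|g_t\|^2 .
$$

The noise is described by two families of constants. An infinite constant imposes no condition.

**Assumption 2** (Biased variance). *The constants $\sigma_s\in[0,+\infty]$, $s\in\mathbb R$, satisfy $\mu_s(\|X_t\|^2\mid\mathcal F_t)\le\sigma_s^2$ for all $t$.*

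**Assumption 3** (Relaxed biased mean). *The constants $m_s\in[0,+\infty]$, $s\in\mathbb R$, satisfy, for all $t$,*

$$
\mu_s\big(-\langle X_t,g_t\rangle\mid\mathcal F_t\big)\le m_s+\tfrac12\|g_t\|^2\qquad\text{if } s\ge0,\tag{3}
$$

$$
\frac{\mathbb E_t\big[-\langle X_t,g_t\rangle\, e^{s\|X_t\|^2}\big]}{\mathbb E_t\big[e^{s\|X_t\|^2}\big]}\le m_s+\tfrac12\|g_t\|^2\qquad\text{if } s<0.\tag{4}
$$

Assumption 2 is [1, Assumption 6]. Deleting the term $\frac12\|g_t\|^2$ from Assumption 3 gives [1, Assumption 7]. Any constants admissible in [1] are therefore admissible here, and the next statement contains [1, Theorem 8].

**Theorem 4** (Main result). *Under Assumptions 2 and 3, for every $\eta\in(0,1/\beta]$ and every $s\in\mathbb R$,*

$$
\mu_s\left(\frac1T\sum_{t<T}\|\nabla f(x_t)\|^2\right)\le\frac{2\Delta}{\eta T}+2(1-\beta\eta)\,m_u+\beta\eta\,\sigma_v^2,\tag{5}
$$

*where $(u,v)=\big(\frac{4s}T,\frac{2\beta\eta s}T\big)$ for $s\ge0$, and $u=v=\frac{\beta\eta s}T$ for $s<0$.*

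The idea is to subtract from each of the two noise terms its assumed bound. Call the results $Y$ and $Z$, and let $\theta=\beta\eta$ and $r=s/T$. One step of SGD contributes the error $W=2(1-\theta)Y+\theta Z$, and convexity gives

$$
\begin{aligned}
e^{rW}&\le\tfrac{1-\theta}2\,e^{uY}+\tfrac12\,e^{vZ}+\tfrac\theta2 &&\text{for } s>0\quad\text{(chord)},\\
e^{rW}&\ge e^{vZ}+2(1-\theta)\,r\,Ye^{vZ} &&\text{for } s<0\quad\text{(tangent)}.
\end{aligned}
$$

The random terms on the right are exactly those whose means the assumptions control. This explains why the biased mean takes two forms: (3) fits the chord and (4) fits the tangent.

**Remark 5** (Comparison of the proofs). The proof in [1] is not long, and we keep its descent step and its induction over time. The table lists the auxiliary results it relies on and what takes their place.

| Task | Proof in [1] | Present proof |
|---|---|---|
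| Separate the noise terms, $s>0$ | Lemma 18, by Cauchy–Schwarz | Chord bound |
| Separate the noise terms, $s<0$ | Lemma 18, by a change of measure and Jensen's inequality under the new measure | Tangent bound |
| Pass from the parameter $4(1-\beta\eta)s/T$ to $u$ | Monotonicity of $s\mapsto\mu_s$ (Proposition 3, used implicitly) | Not needed |
| Extract constants and sum over time | Additivity, scaling and tower rules for $\mu_s$ (Propositions 2 and 4) | Ordinary conditioning |

## 4 Application to light-tailed and heavy-tailed noise

Theorems 11, 12 and 14 of [1] use the main theorem only through its statement, so their derivations are unaffected. This section shows what the relaxed assumption adds and shortens the heavy-tailed analysis.

### 4.1 High-probability convergence for sub-Gaussian noise

For sub-Gaussian noise, the term $\frac12\|g_t\|^2$ in (3) allows $m_u=0$. We then recover a bound of the form proved in [5], with no assumption on the size of the gradients.

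**Theorem 6.** *Let $\nu>0$ and $\eta\in(0,1/\beta]$. Suppose that $\mathbb E_t[e^{\|X_t\|^2/\nu^2}]\le e$ and $\mathbb E_t[e^{\langle h,X_t\rangle}]\le e^{\nu^2\|h\|^2/2}$ for all $t$ and all $\mathcal F_t$-measurable vectors $h$. Then, for $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
A\le\frac{2\Delta}{\eta T}+\beta\eta\nu^2+\frac{4\nu^2\ln(1/\delta)}T .
$$

### 4.2 High-probability convergence for heavy-tailed noise

We use the noise model of [1, Assumption 15], which allows an infinite variance.

**Assumption 7.** *The noise is integrable with $\mathbb E_t[X_t]=0$. For some $a,c>0$ and $b\in(1,2]$, it satisfies $\mu_{-y}(\|X_t\|^2\mid\mathcal F_t)\le a\,y^{(b-2)/2}$ for all $t$ and all $y\in(0,1/c]$.*

The main task is to bound the biased mean. The next result replaces Proposition 16 and Lemma 20 of [1].

**Proposition 8.** *Let Assumption 7 hold and set $K=\frac{2a}{b-1}\exp(ac^{-b/2})$. For $y\in(0,1/c]$, Eq. (4) holds at $s=-y$ with $m_{-y}=M(y)$, where one may take*

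1. *$M(y)=0$ if the conditional law of $X_t$ is symmetric;*
2. *$M(y)=KL\,y^{(b-1)/2}$ if $f$ is $L$-Lipschitz;*
3. *$M(y)=\frac12K^2y^{b-1}$ with no further assumption.*

**Theorem 9.** *Let Assumption 7 hold, with $\Delta>0$ and $\delta\in(0,1)$. In the three cases of Proposition 8, set respectively*

$$
R=0,\qquad
R=\frac{L^{\frac{2+b}{3b}}(\beta\Delta)^{\frac{b-1}{3b}}}{T^{\frac{b-1}b}\,\delta^{\frac{2+b}{3b}}},\qquad
R=\frac1{T^{\frac{2(b-1)}b}\,\delta^{\frac{2-b}b}} .
$$

*There is a constant $\kappa>0$, depending only on $a,b,c$, such that $\mathbb P(A\ge\varepsilon)\le\delta$ whenever*

$$
\varepsilon\ge\kappa\left(\frac{\beta\Delta}{T\delta}+\frac{\sqrt{\beta\Delta}}{T^{\frac{b-1}b}\,\delta^{\frac{2+b}{2b}}}+R\right)
\quad\text{and}\quad
\eta=\min\left\{\frac{T\varepsilon}\beta\Big(\frac{4\beta\Delta}{abT^3\varepsilon^2}\Big)^{\frac2{2+b}},\ \frac1\beta\right\}.\tag{6}
$$

The first two cases give [1, Theorem 17] with the same step-size rule, although we do not track the numerical values of its constants. They also show that its term with coefficient $\kappa_3$ can be dropped. The third case removes the symmetry and Lipschitz assumptions at the cost of a term of lower order in $T$.

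## 5 Conclusion

The biased-expectation bound of Scaman and Malherbe follows from the descent lemma, one chord or tangent of the exponential, and conditioning. The argument keeps their constants and weakens their assumption on the biased mean, which is enough to dispense with bounded gradients in both applications above.

# Supplementary Material

**Proof of Theorem 4.** Let $\theta=\beta\eta\in(0,1]$ and $r=s/T$. Let $B$ be the right-hand side of (5), which we may assume finite. Define

$$
Y_t=-\langle X_t,g_t\rangle-\tfrac12\|g_t\|^2-m_u,\qquad
Z_t=\|X_t\|^2-\sigma_v^2,\qquad
W_t=2(1-\theta)Y_t+\theta Z_t .
$$

(If $\theta=1$, then $m_u$ may be infinite, and we set $Y_t=0$.) By (2),

$$
\begin{aligned}
\tfrac2\eta\big(f(x_{t+1})-f(x_t)\big)&\le-2\langle g_t,g_t+X_t\rangle+\theta\|g_t+X_t\|^2\\
&=-\|g_t\|^2+W_t+2(1-\theta)m_u+\theta\sigma_v^2 .
\end{aligned}
$$

Averaging over $t<T$ and using $f(x_T)-f(x_0)\ge-\Delta$ gives

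$$
A-B\le\frac1T\sum_{t<T}W_t .\tag{7}
$$

Each $W_t$ is $\mathcal F_{t+1}$-measurable, since $X_t=(x_t-x_{t+1})/\eta-g_t$.

*Case $s>0$.* By (1), the assumptions say that $\mathbb E_t[e^{uY_t}]\le1$ and $\mathbb E_t[e^{vZ_t}]\le1$. Since $rW_t=\frac{1-\theta}2\,uY_t+\frac12\,vZ_t+\frac\theta2\cdot0$ is a convex combination,

$$
\mathbb E_t\big[e^{rW_t}\big]\le\mathbb E_t\Big[\tfrac{1-\theta}2\,e^{uY_t}+\tfrac12\,e^{vZ_t}+\tfrac\theta2\Big]\le1 .
$$

Using (7) and conditioning on $\mathcal F_{T-1},\dots,\mathcal F_0$ in turn, we get

$$
\mathbb E\big[e^{s(A-B)}\big]\le\mathbb E\Big[\prod_{t<T}e^{rW_t}\Big]\le1,\tag{8}
$$

which is (5).

*Case $s<0$.* The assumptions say that $\mathbb E_t[e^{vZ_t}]\ge1$ and $\mathbb E_t[Y_te^{vZ_t}]\le0$. Since $rW_t=vZ_t+2(1-\theta)rY_t$ with $r<0$, the bound $e^x\ge1+x$ gives

$$
\mathbb E_t\big[e^{rW_t}\big]\ge\mathbb E_t\Big[e^{vZ_t}\big(1+2(1-\theta)\,r\,Y_t\big)\Big]\ge1 .
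$$

The middle expectation exists because $(1+\|x\|)e^{v\|x\|^2}$ is bounded. Hence (8) holds with both inequalities reversed, which is again (5).

*Case $s=0$.* The $X_t$ are square-integrable, and so are the $g_t$ because $\nabla f$ is Lipschitz. Thus $W_t$ is integrable, and the assumptions give $\mathbb E[W_t]\le0$. Taking expectations in (7) proves (5). $\square$

The remaining proofs concern only the applications in Section 4. In them, $B$ still denotes the right-hand side of (5), and any $m_s$ or $\sigma_s$ left unspecified is $+\infty$.

**Proof of Theorem 6.** Take $s=T/(4\nu^2)$, so that $u=1/\nu^2$ and $v=\beta\eta/(2\nu^2)$. The hypothesis with $h=-ug_t$ gives (3) with $m_u=0$. Concavity of $x\mapsto x^{\beta\eta/2}$ gives $\mathbb E_t[e^{v\|X_t\|^2}]\le e^{\beta\eta/2}=e^{v\nu^2}$, so we may take $\sigma_v^2=\nu^2$. Theorem 4 yields $\mathbb E[e^{s(A-B)}]\le1$. By Markov's inequality, $\mathbb P\big(A\ge B+\ln(1/\delta)/s\big)\le\delta$. $\square$

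**Proof of Proposition 8.** In the symmetric case, the numerator in (4) is the mean of a bounded odd function of $X_t$, so it vanishes.

For the other two cases, Assumption 7 gives

$$
\mathbb E_t\big[e^{-\tau\|X_t\|^2}\big]\ge e^{-a\tau^{b/2}}\ge1-a\tau^{b/2}\qquad\text{for } 0<\tau\le1/c.\tag{9}
$$

For $w\ge0$ we have $w^{3/2}\le(w+w^2)/2\le e^w-1$. Taking $w=\tau x^2$ shows that, for $x\ge0$,

$$
x\big(1-e^{-yx^2}\big)=\int_0^yx^3e^{-\tau x^2}\,d\tau\le\int_0^y\big(1-e^{-\tau x^2}\big)\,\tau^{-3/2}\,d\tau .
$$

(The last integral is a truncation of the classical Lévy–Khintchine integral for the square root.) We apply this with $x=\|X_t\|$. Since $\mathbb E_t[X_t]=0$, Tonelli's theorem and (9) give

$$
\Big\|\mathbb E_t\big[X_te^{-y\|X_t\|^2}\big]\Big\|
\le\mathbb E_t\Big[\|X_t\|\big(1-e^{-y\|X_t\|^2}\big)\Big]
\le\int_0^ya\,\tau^{\frac{b-3}2}\,d\tau=\frac{2a}{b-1}\,y^{\frac{b-1}2}.
$$

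By (9), the denominator in (4) is at least $\exp(-ac^{-b/2})$. The left-hand side of (4) is therefore at most $Ky^{(b-1)/2}\|g_t\|$. The second case follows from $\|g_t\|\le L$, and the third from

$$
Ky^{(b-1)/2}\|g_t\|\le\tfrac12K^2y^{b-1}+\tfrac12\|g_t\|^2 .\qquad\square
$$

**Proof of Theorem 9.** Let $y=\beta\eta/(T\varepsilon)$. We first show that

$$
\mathbb P(A\ge\varepsilon)\le\frac{4\Delta}{\eta T\varepsilon}+\big(2a+c^{b/2}\big)\,Ty^{b/2}+\frac{4M(y)}\varepsilon .\tag{10}
$$

If $y>1/c$, the middle term exceeds $1$ and (10) is trivial. Otherwise, apply Theorem 4 with $s=-1/\varepsilon$, so that $u=v=-y$, $m_u=M(y)$ and $\sigma_v^2=ay^{(b-2)/2}$. As $A\ge0$ and $1-e^{-1}\ge\frac12$,

$$
\tfrac12\,\mathbb P(A\ge\varepsilon)\le\mathbb E\big[1-e^{-A/\varepsilon}\big]\le1-e^{-B/\varepsilon}\le\frac B\varepsilon\le\frac{2\Delta}{\eta T\varepsilon}+aTy^{b/2}+\frac{2M(y)}\varepsilon ,
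$$

which proves (10).

Now let $z=\big(4\beta\Delta/(abT^3\varepsilon^2)\big)^{2/(2+b)}$, so that $\beta\eta=\min\{T\varepsilon z,1\}$. Then $y\le z$ and

$$
\frac{4\Delta}{\eta T\varepsilon}\le\frac{4\beta\Delta}{T\varepsilon}+\frac{4\beta\Delta}{T^2\varepsilon^2z}=\frac{4\beta\Delta}{T\varepsilon}+abTz^{b/2}.
$$

Since $M$ is non-decreasing, (10) gives

$$
\mathbb P(A\ge\varepsilon)\le\frac{4\beta\Delta}{T\varepsilon}+\big(ab+2a+c^{b/2}\big)\,Tz^{b/2}+\frac{4M(z)}\varepsilon .\tag{11}
$$

Set $\rho=\big(4/(ab\kappa^2)\big)^{2/(2+b)}$. The first two terms in the lower bound (6) on $\varepsilon$ give

$$
\frac{\beta\Delta}{T\varepsilon}\le\frac\delta\kappa
\qquad\text{and}\qquad
z\le\rho\,\Big(\frac\delta T\Big)^{2/b},\quad\text{so that}\quad Tz^{b/2}\le\rho^{b/2}\delta .
$$

The last term of (11) vanishes in the first case. In the second and third cases, $\varepsilon\ge\kappa R$ gives respectively

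$$
\frac{Lz^{(b-1)/2}}\varepsilon=\Big(\frac4{ab}\Big)^{\frac{b-1}{2+b}}\Big(\frac R\varepsilon\Big)^{\frac{3b}{2+b}}\delta\le\Big(\frac4{ab}\Big)^{\frac{b-1}{2+b}}\kappa^{-\frac{3b}{2+b}}\,\delta,
\qquad
\frac{z^{b-1}}\varepsilon\le\rho^{b-1}\,\frac R\varepsilon\,\delta\le\frac{\rho^{b-1}}\kappa\,\delta .
$$

Each term of (11) is thus at most $\delta$ times a factor that depends only on $a,b,c,\kappa$ and tends to $0$ as $\kappa\to\infty$. Choosing $\kappa$ so that each factor is at most $1/3$ completes the proof. $\square$
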